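# Beyond Independent Light Cones: Counting the Traps of Shallow Variational Quantum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow variational quantum algorithms can avoid barren plateaus, yet nearly all of their local minima are believed to be poor. The theorem of Anschuetz and Kiani behind this belief assumes that the light cones of the Hamiltonian terms are independent and carry pure states, and it describes the expected number of minima of a limiting random field. Here we count the minima of the circuit itself, with high probability and without either assumption. We consider ordinary checkerboard circuits of any constant depth on $n$ qubits. The Hamiltonian combines overlapping, Haar-scrambled Pauli terms on $l$ qubits with a planted solution that the circuit can prepare. We prove that the number of local minima with normalized loss at most $E\in(0,1]$ is $\exp((E+o(1))\Sigma)$, where $\Sigma=\Theta(n\log l)$ and the error term is small once $l$ and $n/l$ are large constants. Thus only a fraction $l^{-\Omega(n)}$ of the minima lie within any constant error $E<1$ of the optimum. In one dimension we count every local minimum. In higher dimensions we count the minima that can be told apart at any fixed precision.

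## 1 Introduction

A variational quantum algorithm (VQA) is useful only if its circuit can express a good solution and an optimizer can find it. Deep unstructured circuits fail the second test because their gradients vanish [2]. Shallow circuits with local losses retain their gradients [3, 4], so for them the question becomes how the local minima are distributed.

Anschuetz and Kiani [1] gave the first answer for typical shallow models. They related locally scrambled losses to Wishart hypertoroidal random fields (WHRFs), and concluded from [5] that a superpolynomially small fraction of local minima lie within a constant error of the ground state energy. They singled out two restrictions. The light cones of different terms must be independent, and the state entering each cone must be pure. An ordinary checkerboard circuit has neither property. Moreover, their count is an expectation for the limiting field, and in planted landscapes expected and typical counts can differ [12, 13].

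Here we remove both restrictions and determine the typical count to leading exponential order at every loss level. We do so for problems whose ground state energy the ansatz reaches to any desired accuracy. This last feature matters. As we show first, with Haar scramblers the model of [1] has no good parameters at all, so it cannot separate trapping from a lack of expressivity.

## 2 Results

### 2.1 Preliminaries

A VQA minimizes $F(\theta)=\langle\theta|H|\theta\rangle$, where $|\theta\rangle=V(\theta)|0^n\rangle$. Circuits have redundant parameters, so their minima are not isolated points. We therefore define a *local minimum* to be a connected component of a sublevel set $\{F\le E\}$ on which $F=E$ identically. These are the valley floors that cannot be left without raising the loss. For a Morse function this is the usual notion.

Two states are *$\eta$-distinguishable* if their reduced states on the support of some Hamiltonian term have trace distance at least $\eta$. Let $\mathcal N_\eta(E)$ be the largest number of distinct local minima of loss at most $E$ that have pairwise $\eta$-distinguishable representatives. In particular, $\mathcal N_0(E)$ counts all local minima of loss at most $E$.

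Since [1], Anschuetz [6] has extended the Wishart description to networks with general algebraic structure, treating shallow networks as direct sums of sectors. Finite-size WHRFs were studied numerically in [7]. Exponentially many poor minima are known for specially constructed instances [8, 9], and approximate minima are known on barren plateaus [10]. Zhang et al. [11] observe numerically that brickwork circuits become trapped even when the ground state is reachable. Table 1 summarizes the comparison.

| Result | Instances | Overlapping shallow light cones? | Quantity obtained |
|---|---|---|---|
| [5, 6] | Random | No | Expected density of minima |
| [1] | Random | No | Good fraction $n^{-\omega(1)}$ for a limiting field |
| [8, 9] | Constructed | Allowed | Existence of many poor minima |
| This work | Random, any planted circuit | Yes | Typical count at each loss; good fraction $l^{-\Omega(n)}$ |

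*Table 1: Results on the number of local minima of VQAs.*

### 2.2 Loss Landscapes with Independent Light Cones

The loss studied in [1], normalized to have ground state energy zero, is
$$F_{\rm ind}(\theta)=1+\|\alpha\|_1^{-1}\sum_i\alpha_i\langle0|U_i^\dagger W_i(\theta)^\dagger P_iW_i(\theta)U_i|0\rangle .$$
The $P_i$ are nontrivial Pauli operators and the $U_i$ are independent scramblers on $l$ qubits. Each of $q$ angles enters each circuit $W_i$ through one Pauli rotation. Their theorem assumes $q\log q=o(m)$, where $m=2^{l-1}\|\alpha\|_1^2/\|\alpha\|_2^2$. For Haar scramblers, a standard net argument gives a stronger conclusion under the same condition.

**Proposition 2.1 (Independent light cones leave no good parameters).** *Let the $U_i$ be Haar random and independent of the $W_i$. For an absolute constant $C$ and every $\delta\in(0,1]$,*
$$\Pr\Big[\sup_\theta|F_{\rm ind}(\theta)-1|>\delta\Big]\le2(Cq/\delta)^q\,e^{-\delta^2m/C}.$$

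*Proof.* Condition on the $W_i$. At fixed $\theta$, the loss has mean $1$ and is $2\|\alpha\|_2/\|\alpha\|_1$-Lipschitz in $(U_i)$. By (T1) of the Methods, it deviates by $\delta/2$ with probability at most $2e^{-\delta^2m/C}$. Its partial derivatives are bounded by $2$, so a union bound over $(Cq/\delta)^q$ grid points finishes the proof. ∎

To study trapping, then, we need a landscape that contains a good solution.

### 2.3 Loss Landscapes of Checkerboard Ansatzes

Place $n=(kb)^d$ qubits on the torus $(\mathbb Z/kb\mathbb Z)^d$, with $b$ and $k$ even. The ansatz has $L$ layers. Each layer is a perfect matching of nearest neighbors, invariant under translation by $2\mathbb Z^d$, with a freely trainable $\mathrm U(4)$ gate on every pair.

Divide the lattice into $A=k^d$ cubic *cells* of side $b$. The *core* of a cell is what remains after deleting its outer $2L$ layers of sites. Fix any circuit $V_*$ of the ansatz, called the *teacher*, and set
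$$\Pi_c=V_*\big(|0\rangle\langle0|_{\mathrm{core}(c)}\otimes\mathbb 1\big)V_*^\dagger .$$

A *window* $w$ is a $2\times\dots\times2$ cube of cells. Its *support* $W$ is obtained by deleting its outer $L$ layers of sites, and has $l=(2b-2L)^d$ qubits. There are $A$ windows, and every core qubit lies in $2^d$ supports. The Hamiltonian is
$$H=\frac1A\sum_w\Big(\mathbb 1-\prod_{c\in w}\Pi_c+\sigma\,U_w^\dagger P_wU_w\Big).\tag{1}$$
Here $P_w$ is a nontrivial Pauli operator on $W$, the $U_w$ are independent Haar unitaries on these supports, and $\sigma\in[2^{-l},1]$.

The last summand is a locally scrambled Pauli term, as in [1]. The others plant a solution, in the manner of the spiked tensor model [12]. Since $H\succeq-\sigma$ and the teacher has loss at most $\sigma$, the ansatz comes within $2\sigma$ of the ground state energy. We may take $\sigma$ exponentially small in $l$.

**Theorem 2.2 (Typical number of local minima, informal).** *Fix $d$, $L$ and $\eta\in(0,1/4]$. If $d=1$, one may also take $\eta=0$. There is a deterministic $\Sigma=\Theta(n\log l)$ such that, with probability at least $1-e^{-n}$,*
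$$\log\mathcal N_\eta(E)=\big(\min(E,1)+o(1)\big)\,\Sigma$$
*for all $E$ bounded away from zero. The error term vanishes as $b,k\to\infty$, at any relative rate.*

**Corollary 2.3 (Good minima are exponentially rare, informal).** *For every constant $E<1$, the fraction of these local minima within $E$ of the ground state energy, or of the global minimum, is at most $l^{-(1-E-o(1))n}$.*

Formal statements and proofs are in the Supplemental Information.

**Range of errors.** A state orthogonal to all the planted projectors has loss $1+o(1)$. Almost every local minimum therefore has essentially the worst loss in the landscape, and the range $E<1$ cannot be enlarged.

**Absence of barren plateaus.** The theorem allows $l$ to remain constant as $n\to\infty$. For Haar random gates, the variance of the loss is at least $2^{-O(l)}/n$ (Section E). There is thus no barren plateau when $l=O(\log n)$.

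## 3 Discussion

Poor local minima dominate in ordinary checkerboard circuits, with overlapping light cones and mixed local states, even when a good solution is available. The count has a simple interpretation. At a typical minimum of loss $E$, a fraction $1-E$ of the cells agree with the teacher. Each remaining cell contributes nearly the full metric entropy of the ansatz.

Several questions remain. For $d\ge2$, our upper bound does not count minima that lie closer together than the chosen precision. Our scramblers are exactly Haar random and their range is large compared with the trainable depth, whereas [1] permits approximate designs and comparable scales. Finally, like [1], we count minima and do not measure their basins of attraction, so we make no claim about the running time of a particular optimizer.

## 4 Methods

### 4.1 Counting Without a Limiting Field

We use local marginals as coordinates for shallow states. It is known from the parent Hamiltonian that marginals determine such states robustly [14], and the complexity of local profiles has been used to bound attainable energies [15]. We need a two-sided quadratic comparison between marginals and excitations.

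For the lower bound, a second moment argument of the kind used for the random energy model [16] gives each scrambled term many wells. A local replacement of gates shows that these wells survive the coupling to overlapping terms. Regions of atypical disorder are surrounded by cells held near the teacher.

For the upper bound at $\eta=0$, the set of shallow states may be singular, and we avoid the Kac–Rice formula. We transfer each minimum to a tilted polynomial with a short arithmetic circuit, and integrate over the tilt. This combines touching by paraboloids, as in the Alexandrov–Bakelman–Pucci estimate, with generic linear perturbations [17] and Ben-Or's use of Milnor's bound [18].

### 4.2 Standard Tools

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**(T1) Concentration [19, Corollary 17].** If $f$ is a $1$-Lipschitz function of independent Haar unitaries in $\mathrm U(N)$, for the $\ell_2$-sum of Hilbert–Schmidt metrics, then $\Pr[f\ge\mathbb Ef+t]\le e^{-Nt^2/C}$ with $C$ absolute.

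**(T2) Dudley's inequality [20, Theorem 8.1.3].** Let $G$ be a centered random Hermitian matrix such that each $\operatorname{tr}GX$ is subgaussian with scale $O(\|X\|_2)$. Let $\mathcal X$ be a set of Hermitian matrices with $\|X\|_2=O(1)$ that has $\epsilon$-nets of size $(R/\epsilon)^D$ for all $\epsilon\le1$, where $R\ge2$ and $D\ge1$. Then $\mathbb E\sup_{\mathcal X}|\operatorname{tr}GX|=O(\sqrt{D\log R})$.

**(T3) Corners of projectors [21].** For $j\le N/2$, the $j\times j$ corner $Y$ of a Haar random projector of rank $N/2$ on $\mathbb C^N$ has density proportional to $\det(Y(1-Y))^{N/2-j}$ on $0\prec Y\prec1$.

**(T4) Milnor's bound [22].** A subset of $\mathbb R^D$ defined by polynomial equations of degree at most $2$ has at most $2\cdot3^{D-1}$ connected components.

**(T5) Packing.** A ball of radius $R$ in $\mathbb R^D$ contains at most $(1+2R/\epsilon)^D$ points at mutual distance at least $\epsilon$.

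## References

1. E. R. Anschuetz and B. T. Kiani, Quantum variational algorithms are swamped with traps, *Nat. Commun.* **13**, 7760 (2022); arXiv:2205.05786.
2. J. R. McClean et al., Barren plateaus in quantum neural network training landscapes, *Nat. Commun.* **9**, 4812 (2018).
3. M. Cerezo et al., Cost function dependent barren plateaus in shallow parametrized quantum circuits, *Nat. Commun.* **12**, 1791 (2021).
4. J. Napp, Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze, arXiv:2203.06174.
5. E. R. Anschuetz, Critical points in quantum generative models, ICLR (2022).
6. E. R. Anschuetz, A unified theory of quantum neural network loss landscapes, ICLR (2025); arXiv:2408.11901.
7. J. Michálek, M. Friák and P. Vašík, On relationship between circuit depth and trainability of VQAs, arXiv:2609.27488.
8. X. You and X. Wu, Exponentially many local minima in quantum neural networks, ICML (2021).
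9. H.-Y. Huang et al., Learning shallow quantum circuits, arXiv:2401.10095.
10. N. A. Nemkov, E. O. Kiktenko and A. K. Fedorov, Barren plateaus are swamped with traps, arXiv:2405.05332.
11. H.-K. Zhang et al., Absence of poor local minima in matrix product states, arXiv:2606.09988.
12. G. Ben Arous, S. Mei, A. Montanari and M. Nica, The landscape of the spiked tensor model, arXiv:1711.05424.
13. V. Ros, G. Ben Arous, G. Biroli and C. Cammarota, Complex energy landscapes in spiked-tensor and simple glassy models, arXiv:1804.02686.
14. N. Yu and T.-C. Wei, Learning marginals suffices!, arXiv:2303.08938.
15. O. Al-Ghattas, D. Gamarnik and B. T. Kiani, Beyond light cones: State preparation complexity in quantum spin glasses, arXiv:2610.02166.
16. B. Derrida, Random-energy model: An exactly solvable model of disordered systems, *Phys. Rev. B* **24**, 2613 (1981).
17. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semi-algebraic optimization, arXiv:1504.07694.
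18. M. Ben-Or, Lower bounds for algebraic computation trees, STOC (1983).
19. E. Meckes and M. Meckes, Spectral measures of powers of random matrices, *Electron. Commun. Probab.* **18** (2013).
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
21. B. Collins, Product of random projections, Jacobi ensembles and universality problems arising from free probability, *Probab. Theory Relat. Fields* **133**, 315 (2005).
22. J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* **15**, 275 (1964).

---

# Supplemental Information

## A Setup and Formal Statement

Let $M$ be the set of ansatz states, up to phase. Distances between sites are $\ell_\infty$ distances, and $R^{+t}$ is the $t$-neighborhood of a set $R$. A gate is *inside* a set if both its qubits are. We use two light cone facts throughout.

- Conjugating an operator on $R$ by an ansatz circuit, or by its inverse, gives an operator on $R^{+L}$ that depends only on the gates inside $R^{+L}$.
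- In any $y\in M$, expectations factorize over operators whose supports are pairwise more than $2L$ apart.

Put $f_c=\langle\Pi_c\rangle$, $N=2^l$, $G_w=\sqrt N\,U_w^\dagger P_wU_w$ and $\tau=\sigma/\sqrt N$. The second fact gives
$$AF=\sum_w\Big(1-\prod_{c\in w}f_c+\tau\langle G_w\rangle\Big),\qquad 2^{-3l/2}\le\tau\le2^{-l/2}.\tag{2}$$
By the first fact, $f_c$ depends only on the gates inside $c$, and the reduced state $\rho_W$ only on the gates inside $w$.

All functions that we minimize are polynomials on a compact real algebraic manifold. They have finitely many local minima, and each local minimum $\mathcal K$ has an open neighborhood $O$ with strictly larger values on $\overline O\setminus\mathcal K$. Conversely, if all minimizers over a compact set lie in its interior, then they form a union of local minima, since they form an open and closed subset of the sublevel set.

Let $r=21L$. Let $\Phi_i(y)$ be the vector of expectations in $y$ of all Pauli strings supported in $\{i\}^{+r}$. Write $\Phi_R=(\Phi_i)_{i\in R}$, and $\Phi$ for the vector over all sites. We use $|\cdot|$ for the Euclidean norm. Define $e^S$ to be the largest number of points of $\Phi_c(M)$ at mutual distance at least $1$. This does not depend on the cell $c$. Set $\Sigma=AS$.

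**Theorem A.1 (Typical number of local minima).** *Fix $d,L\ge1$, $\delta\in(0,1)$ and $\eta\in(0,1/4]$. If $d=1$, allow also $\eta=0$. There is a $b_0$ such that the following holds for all even $b,k\ge b_0$, every teacher and every $\sigma\in[2^{-l},1]$. With probability at least $1-e^{-n}$, we have $|\min F|\le\delta$ and*
$$\left|\frac{\log\mathcal N_\eta(E)}{\Sigma}-\min(E,1)\right|\le\delta\qquad\text{for all }E\in[\delta,\infty].$$
*Moreover, $n\log(b^d)\le\Sigma\le C(d,L)\,n\log l$.*

Below, $C$ denotes constants depending on $d,L,\delta,\eta$, and $C_d$ denotes constants depending only on $d$. The notation $o(\cdot)$ refers to $b\to\infty$, uniformly in $k$, $\sigma$ and the teacher. We always take $b$ and $k$ sufficiently large. Note that $n\le Al\le2^dn$. We use two scales,
$$\mu=\sqrt{l\log l},\qquad T=\sqrt l\,(\log l)^{1/4}.$$

## B Shallow States and Scrambled Terms

Given an ansatz circuit $V$ preparing $x$, define the commuting projectors $K_i=V|1\rangle\langle1|_iV^\dagger$. For $y\in M$, put $p_i=\langle K_i\rangle_y$ and $p(R)=\sum_{i\in R}p_i$.

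**Lemma B.1 (Marginals as coordinates).** *For all $x,y\in M$ and all $R$:*

*(a) $\big\langle\prod_{i\in R}(1-K_i)\big\rangle_y\le e^{-p(R)/C}$.*

*(b) $\|\rho_R(x)-\rho_R(y)\|_1^2\le4p(R^{+L})$, and hence $|\Phi_R(x)-\Phi_R(y)|^2\le Cp(R^{+(r+L)})$.*

*(c) $p_i\le C|\Phi_i(x)-\Phi_i(y)|^2$.*

*Proof.* (a) Color $R$ with $C$ colors so that sites of one color are more than $4L$ apart. Keep only the factors in the color class with the largest sum of $p_i$. Their expectation factorizes as $\prod(1-p_i)$.

(b) The reduced state of $V^\dagger|y\rangle$ on $R^{+L}$ has weight at least $1-p(R^{+L})$ on the all-zero string. Apply the Fuchs–van de Graaf inequality and the first light cone fact. The second bound follows by applying the first to each ball $\{i\}^{+r}$ and summing.

(c) Let $V'$ prepare $y$, and let $Q=V'|0\rangle\langle0|_{\{i\}^{+2L}}V'^\dagger$. Since $V'^\dagger K_iV'$ is supported on $\{i\}^{+2L}$, we have $QK_iQ=p_iQ$, so $\|K_iQ\|=\sqrt{p_i}$. The operator $K_iQ$ is supported on $R=\{i\}^{+3L}$. It has expectation $p_i$ in $y$ and $0$ in $x$. Therefore $p_i\le\sqrt{p_i}\,\|\rho_R(x)-\rho_R(y)\|_1$, and (c) follows by equivalence of norms on $R$. ∎

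In particular, $\Phi$ is injective on $M$, and
$$\|\rho_W(x)-\rho_W(y)\|_1\le C\max_{c\in w}|\Phi_c(x)-\Phi_c(y)|.\tag{3}$$

Call $Y\subset M$ *localized on $c$* if, for some circuit $V$, we have $p(\mathrm{core}(c))\le C$ throughout $Y$. By part (a) with $V=V_*$, the sets $\{f_c\ge1/2\}$ and $\{f_c\ge\delta\}$ are localized on $c$.

**Lemma B.2 (Entropy of a cell).** *Let $\epsilon\le1\le R$.*

*(a) If $c'\subset c$ and $\Phi_{c'}(Y)$ lies in a ball of radius $R$, then an $\epsilon$-separated subset of $\Phi_c(Y)$ has at most $(CR/\epsilon)^{Cl}\,l^{C|c\setminus c'|}$ points.*

*(b) If $Y$ is localized on $c$, such a subset has at most $(C/\epsilon)^{Cl}$ points.*

*(c) $b^d\log(b^d)\le S\le C(d,L)\,l\log l$.*

*Proof.* For (a), use (T5) to cover the coordinates in $c'$ and in $c\setminus c'$ separately. The latter lie in a ball of radius $C\sqrt l$. For (b), take $c'$ to be the cell minus its outer $r+3L$ layers. Lemma B.1(b) gives $R=C$, and $l^{C|c\setminus c'|}\le l^{Cl/b}\le C^l$.

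The upper bound in (c) is (a) with $c'=\emptyset$. For the lower bound, put $v=b^d$. The set $M$ contains all product states, and $\Phi_c$ includes their $v$ Bloch vectors. The squared distance from a uniform point of the unit sphere to a fixed point of it is uniform on $[0,4]$. By the exponential Markov inequality with parameter $v$, a unit ball centered in the product of $v$ spheres has probability at most $e^v(4v)^{-v}\le v^{-v}$. A maximal $1$-separated set thus has at least $v^v$ points. ∎

**Lemma B.3 (Scrambled terms).**

*(a) A $1$-Lipschitz function of $(G_w)_w$ deviates from its mean by $t$ with probability at most $2e^{-t^2/C}$.*

*(b) $\mathbb E\sup_M|\langle G_w\rangle|\le C\mu$. If $Y$ is localized on every cell of $w$, then $\mathbb E\sup_Y|\langle G_w\rangle|\le C\sqrt l$.*

*(c) Let $B$ be the compression of $G_w$ to a fixed subspace of dimension $j\le Cl$. Let $\gamma$ be the Gaussian density proportional to $\exp(-\tfrac12(1-2j/N)\operatorname{tr}B^2)$. The density of $B$ is at most $(1+o(1))\gamma$ everywhere, and at least $(1-o(1))\gamma$ where $\operatorname{tr}B^2\le l^3$.*

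*Proof.* The map $U_w\mapsto G_w$ is $2\sqrt N$-Lipschitz, so (a) follows from (T1). Since $\mathbb EG_w=0$, part (b) follows from (T2), (3) and Lemma B.2.

By (T3), the density of $B$ is proportional to $\det(1-B^2/N)^{N/2-j}$ on $\|B\|<\sqrt N$. This is at most the exponential in (c). Their ratio is $1-o(1)$ on $\{\operatorname{tr}B^2\le l^3\}$, a set of $\gamma$-measure $1-o(1)$. The normalizing constants therefore also have ratio $1-o(1)$. ∎

The function $\sum_w\sup_M|\langle G_w\rangle|$ is $\sqrt A$-Lipschitz. It is thus at most $C\mu A$ except with probability $2e^{-\mu^2A/C}\le e^{-2n}$. When this bound holds,
$$F=1-\frac1A\sum_w\prod_{c\in w}f_c+o(1)\quad\text{uniformly on }M.\tag{4}$$
In particular, $\min F=o(1)$.

## C Constructing Local Minima

The $A'=A/2^d$ windows at even positions tile the lattice. We call them *blocks*. We first find many states of a block that are nearly orthogonal to one another and to the teacher.

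**Lemma C.1 (Candidate states).** *Each block $w$ has a set $\mathcal A$ of settings of the gates inside it, each making $\rho_W$ a pure state $|a\rangle\langle a|$, such that:*

*(a) $\log|\mathcal A|\ge(1-o(1))2^dS$.*

*(b) $|\langle a|a'\rangle|^2\le l^{-2}$ for $a\ne a'$.*

*(c) For every $c\in w$, the set $Y_a=\{y\in M:\langle a|\rho_W(y)|a\rangle\ge1/2\}$ is localized on $c$, and $f_c\le4^{-l}$ on $Y_a$.*

*Proof.* In each cell, let $Z_c$ be a slab of thickness $\lfloor b/\sqrt{\log b}\rfloor$ along one face of the core. Inside $Z_c^{+L}$, use the teacher's gates, with a Pauli $X$ on each input qubit of $Z_c$ absorbed into the first layer.

Let $c'$ consist of the core sites more than $r+2L$ from both $Z_c$ and the complement of the core. Then $|c\setminus c'|=o(l)$. Take $e^S$ circuits whose vectors $\Phi_c$ are $1$-separated. By Lemma B.2(a, c), a ball of radius $\log l$ in the coordinates $\Phi_{c'}$ contains at most $e^{o(S)}$ of them. Greedy selection gives $e^{(1-o(1))S}$ circuits whose vectors $\Phi_{c'}$ are $(\log l)$-separated.

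In each cell, copy the gates inside $c'^{+(r+L)}$ from any one of the selected circuits. Set all remaining gates to the identity. The resulting circuit acts only on $W$, which proves purity and (a). Its projectors satisfy $\prod_{i\in W}(1-K_i)=|a\rangle\langle a|$.

In the state prepared by $a'\ne a$, Lemma B.1(b) gives $p(W)\ge(\log l)^2/C$. Lemma B.1(a) then gives (b). The same inequality gives $p(W)\le C$ on $Y_a$, so $Y_a$ is localized on each cell.

Finally, for $i\in Z_c$ we have $K_i=V_*|0\rangle\langle0|_iV_*^\dagger$, which is a factor of $\Pi_c$. Choose $j\ge l/(C\sqrt{\log l})$ sites of $Z_c$ that are pairwise more than $4L$ apart. On $Y_a$, factorization and the arithmetic–geometric mean inequality give $f_c\le\prod p_i\le(C/j)^j\le4^{-l}$. ∎

Set $\varepsilon=3^{-d}/8$. Call $a\in\mathcal A$ a *well* if
$$\big|\langle G_w\rangle_y+T\langle a|\rho_W(y)|a\rangle\big|\le\varepsilon T\qquad\text{for all }y\in Y_a.\tag{5}$$

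**Lemma C.2 (A block has many wells).** *Except with probability $e^{-T^2/C}$, a given block has at least $J=\lceil e^{(1-\delta)2^dS}\rceil$ wells.*

*Proof.* Write $G=G_w$ and $X_a=\langle a|G|a\rangle$. Let $\mathcal D_a$ be the event $-T-1\le X_a\le-T$. Its probability $\pi_0$ does not depend on $a$, and $\pi_0\ge e^{-T^2}=e^{-o(S)}$ by Lemma B.3(c).

Under the Gaussian law on the span of $a$ and $a'$, the variables $X_a$ and $X_{a'}$ have correlation $|\langle a|a'\rangle|^2\le l^{-2}=o(T^{-2})$. Lemma B.3(c) and the bivariate normal density therefore give
$$\Pr[\mathcal D_a\cap\mathcal D_{a'}]\le(1+o(1))\pi_0^2.$$
By Chebyshev's inequality, at least $\pi_0|\mathcal A|/2$ of these events occur, with probability $1-o(1)$.

Next, let $U$ be an independent Haar element of the group $\mathrm U(N-1)$ fixing $|a\rangle$. Replacing $G$ by $UGU^\dagger$ preserves both its law and $X_a$. As $G$ is traceless,
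$$\mathbb E_U[UGU^\dagger]=X_a|a\rangle\langle a|-\frac{X_a}{N-1}\big(1-|a\rangle\langle a|\big).$$
On $\mathcal D_a$, this is within $2$ of $-T|a\rangle\langle a|$ in operator norm. The map $U\mapsto UGU^\dagger$ is $2\sqrt N$-Lipschitz. The proof of Lemma B.3(b) thus bounds the expected supremum over $Y_a$ of the centered process by $C\sqrt l=o(T)$. Conditionally on $\mathcal D_a$, inequality (5) therefore holds with $\varepsilon/2$ in place of $\varepsilon$, with probability $1-o(1)$.

Apply Markov's inequality to the number of $a$ for which $\mathcal D_a$ holds and this stronger inequality fails. With probability $1-o(1)$, at least $\pi_0|\mathcal A|/4\ge J$ candidates satisfy the stronger inequality. Let $\mathcal G$ be the set of matrices with this property.

The Hilbert–Schmidt distance from $G$ to $\mathcal G$ is $1$-Lipschitz and vanishes with probability at least $1/2$. By Lemma B.3(a), its mean is at most $C$, and it is below $\varepsilon T/2$ except with probability $e^{-T^2/C}$. Any matrix that close to $\mathcal G$ has $J$ wells. ∎

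We now assemble the wells into minima of the full loss.

**Lemma C.3 (Lower bound).** *Except with probability $2e^{-2n}$, for every $E\ge\delta$,*
$$\log\mathcal N_{1/4}(E)\ge(\min(E,1)-C_d\delta)\,\Sigma.$$

*Proof. Step 1: defects.* Call a window *wild* if $\sup_M|\langle G_w\rangle|>l$. For each block, list $J$ wells if it has that many, and $J$ arbitrary candidates otherwise. A *labeling* $\mathbf a$ picks one listed state $a_B$ for every block $B$. Put $Y_B^*=\{y:f_c\ge1/2\text{ for all }c\in B\}$.

A block is *defective* if it is wild or has fewer than $J$ wells. Any other window $w$ is *defective for $\mathbf a$* if it is wild, or if $|\langle G_w\rangle|>\varepsilon T$ somewhere on
$$Y_w(\mathbf a)=\bigcap_{B\text{ meeting }w}\big(Y_{a_B}\cup Y_B^*\big).$$
This is a union of at most $2^{2^d}$ sets, each localized on every cell of $w$.

By Lemmas B.3 and C.2, blocks are defective independently, each with probability at most $e^{-T^2/C}$. Conditionally on the block terms, and for a fixed labeling, the same holds for the other windows. In either family, more than $\delta A$ defects occur with probability at most $2^Ae^{-\delta AT^2/C}$.

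Since $T^2/l\to\infty$, Markov's inequality shows that, except with probability $e^{-2n}$, at least half of the $J^{A'}$ labelings have at most $2\delta A$ defects. Call these labelings *admissible*. Assume this event and (4).

*Step 2: constraints.* Let $E'$ be the largest multiple of $2/k$ not exceeding $\min(E,1)-\delta$. Fix a slab of the torus made of a fraction $E'$ of the blocks. Given an admissible labeling, call a block

- *free* if it meets a wild window;
- *trapped* if it lies in the slab and neither it nor any of its $3^d-1$ neighboring blocks meets a defective window;
- *pinned* otherwise.

At least $(E'-C_d\delta)A'$ blocks are trapped. Let $\Omega$ be the compact set of parameters whose state lies in $Y_{a_B}$ for every trapped $B$, and in $Y_B^*$ for every pinned $B$. It contains the point $\theta_0$ that uses the gates of $a_B$ in trapped blocks and the teacher's gates elsewhere. By (4),
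$$F(\theta_0)\le E'+1/k+o(1)\le E.$$

*Step 3: no constraint is tight at a minimizer.* Suppose that $\theta\in\Omega$ meets a constraint of a block $B$ with equality. Replace the gates inside $B$ by those of $\theta_0$. The new point is in $\Omega$, and only the $3^d$ terms of (2) whose windows meet $B$ change.

If $B$ is pinned, its values $f_c$ rise to $1$ and all others are unchanged. No product in (2) decreases, and the product for $B$ increases by at least $1/2$. None of the affected windows is wild. Hence $AF$ changes by at most $-1/2+2\cdot3^d\tau l<0$.

If $B$ is trapped, (5) shows that $\langle G_B\rangle$ falls by at least $T/2-2\varepsilon T$. Every other affected window $w$ is nondefective and meets no free block. The old and new states thus both lie in $Y_w(\mathbf a)$, and $\langle G_w\rangle$ changes by at most $2\varepsilon T$. By Lemma C.1(c), each affected product is at most $4^{-l}\le\tau$ both before and after the replacement. Hence $AF$ changes by at most
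$$\tau\big(-T/2+2\cdot3^d\varepsilon T+3^d\big)=\tau(-T/4+3^d)<0.$$

All minimizers over $\Omega$ are therefore interior. We obtain a local minimum $\mathcal K(\mathbf a)\subset\Omega$ of loss at most $E$. Choose a state $y(\mathbf a)$ from it.

*Step 4: distinctness.* Say that $\mathbf a$ *conflicts* with a state $y$ if $y$ is a state of $\mathcal K(\mathbf a)$, or if $y$ and $y(\mathbf a)$ are not $1/4$-distinguishable. In both cases, $y$ has fidelity at least $1/4$ with $a_B$ on every trapped block.

At most four candidates of a block can have this property. Indeed, by Lemma C.1(b), a sum of five of their projectors has norm at most $1+4/l<5/4$. By choosing first the set of trapped blocks and then the labels, we see that at most $8^{A'}J^{(1-E'+C_d\delta)A'}$ admissible labelings conflict with a given $y$.

Repeatedly select an admissible labeling $\mathbf a$ and discard all those that conflict with $y(\mathbf a)$. This gives
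$$\mathcal N_{1/4}(E)\ge\tfrac12\,8^{-A'}J^{(E'-C_d\delta)A'}.$$
Since $A'\log J\ge(1-\delta)\Sigma$ and $\mathcal N_{1/4}(E)\ge1$, the lemma follows. ∎

## D Counting Every Local Minimum in One Dimension

In any dimension, a *box* with center $u$ is the set $\{y\in M:|\Phi_c(y)-u_c|\le1\text{ for all }c\}$. In this section we take $d=1$ and show that a box holds few local minima.

Index cells and windows by $\mathbb Z/k\mathbb Z$, with window $w$ made of cells $w$ and $w+1$. Put
$$s=-\tau^{-1}\sum_wf_wf_{w+1},\qquad \widetilde F=s+\sum_w\langle G_w\rangle.$$
By (2), $\widetilde F$ has the same local minima as $F$.

**Lemma D.1 (Short formulas have few minima).** *Let $q$ be a real multiple of $s$ plus a sum of polynomials of degree at most two, each in a single coordinate of $\Phi$. Then $q$ has at most $C^n$ local minima.*

*Proof.* Each $f_c$ is a tensor network of length $b$ and bounded width, which can be contracted from left to right in $Cb$ operations. Hence $q$ can be computed from constants and the real and imaginary parts of the gate entries in $Cn$ additions and multiplications.

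Introduce a variable and an equation for each operation. Together with the unitarity equations, these define a copy of the parameter manifold by $Cn$ equations of degree at most two with independent gradients. On this copy, $q$ is a coordinate. The Lagrange system for its critical points has degree at most two in $Cn$ unknowns. By (T4), its solution set has at most $C^n$ components, and so does its projection, the critical set.

By Sard's theorem, $q$ is constant on each component of the critical set. Each local minimum is therefore one of these components. ∎

Fix a circuit $V$ preparing $x$. For a set $I$ of sites, write $|I\rangle=VX_I|0^n\rangle$, so that $|\emptyset\rangle=|x\rangle$. Let $\mathcal I$ be the family of nonempty sets of diameter at most $20L$.

A *split pair* is an unordered pair of nonempty sets, each of diameter at most $8L$, whose union has diameter greater than $20L$. Its members are more than $4L$ apart. The pair is determined by its union: two sites more than $20L$ apart lie in different members, and every other site is within $8L$ of exactly one of them.

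For $z\in\mathbb C^{\mathcal I}$ and Hermitian $O$, define
$$|z\rangle=\sum_{I\in\mathcal I}z_I|I\rangle,\qquad|z,z\rangle=\sum_{\{I,I'\}\text{ split}}z_Iz_{I'}|I\cup I'\rangle,$$
$$Q_O(z)=\langle z|(O-\langle O\rangle_x)|z\rangle+2\operatorname{Re}\langle\emptyset|O|z,z\rangle.$$

**Lemma D.2 (Second-order expansion).** *Let $y\in M$ have $h^2=\sum_ip_i\le1$. Put $y_I=\langle I|y\rangle$, with the phase chosen so that $y_\emptyset\ge0$, and let $z=(y_I)_{I\in\mathcal I}$. Then*
$$\langle O\rangle_y-\langle O\rangle_x=2\operatorname{Re}\langle z|O|\emptyset\rangle+Q_O(z)+\mathcal O(\|O\|h^3).$$
*The implied constant may depend on $n$, but not on $V$ or $y$. If $O$ is supported on $R$, the first two terms depend only on the restriction $z^R$ of $z$ to sets $I\subset R^{+r}$. Moreover, $|Q_O(z)|\le4\|O\||z^R|^2$ and $|z^R|^2\le p(R^{+r})$.*

*Proof.* Put $\pi_I=\langle\prod_{i\in I}K_i\rangle_y=\sum_{I'\supset I}|y_{I'}|^2$. If $I$ contains $j$ sites that are pairwise more than $4L$ apart, factorization gives $\pi_I\le h^{2j}$.

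Suppose that $I$ has two sites more than $20L$ apart. If every other site of $I$ is within $4L$ of one of them, then $I$ is the union of a split pair. Otherwise we can take $j=3$, so $|y_I|\le h^3$.

Let $\ell_I=V\big(\bigotimes_{i\in I}|0\rangle\langle1|_i\big)V^\dagger$. Then $\langle\ell_I\rangle_y=\sum_{I'\cap I=\emptyset}\overline{y_{I'}}\,y_{I'\cup I}$. Since $1-y_\emptyset^2\le h^2$, the Cauchy–Schwarz inequality gives
$$|\langle\ell_I\rangle_y-y_I|\le2h\sqrt{\pi_I}.$$
For a split pair, $\langle\ell_{I\cup I'}\rangle_y=\langle\ell_I\rangle_y\langle\ell_{I'}\rangle_y$ and $\pi_{I\cup I'}\le h^4$. Hence $y_{I\cup I'}=y_Iy_{I'}+\mathcal O(h^3)$, and so
$$|y\rangle=y_\emptyset|\emptyset\rangle+|z\rangle+|z,z\rangle+\mathcal O(h^3).$$
Taking the expectation of $O-\langle O\rangle_x$ gives the expansion.

The operator $V^\dagger OV$ is supported on $R^{+L}$. Thus $\langle I|(O-\langle O\rangle_x)|I'\rangle$ vanishes unless $I$ and $I'$ agree outside $R^{+L}$ and at least one of them meets it. This proves the locality claim. The last two bounds follow from $\||z,z\rangle\|\le|z|^2$ and $\sum_{I\ni i}|y_I|^2=p_i$. ∎

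**Lemma D.3 (Density of the gradient).** *For fixed $V$, the vector $g=\big(\sum_w\langle I|G_w|\emptyset\rangle\big)_{I\in\mathcal I}$ has density at most $C^n$ on $\mathbb C^{\mathcal I}$.*

*Proof.* We have $\operatorname{Re}\langle z,g\rangle=\sum_w\operatorname{tr}(G_wX_w)$, where
$$X_w=\tfrac12\operatorname{tr}_{W^c}\big(|\emptyset\rangle\langle z|+|z\rangle\langle\emptyset|\big).$$
Only the $Cl$ sets $I\subset W^{+L}$ contribute to $X_w$. Each $|I\rangle$, including $|\emptyset\rangle$, is a depth-$L$ state on a ring, so its reduced state on $W$ has rank at most $C$. All the $X_w$ are therefore supported on a subspace of dimension $Cl$ that does not depend on $z$.

By Lemma B.3(c), at the cost of a factor $2^A$ in the density, we may take the compressions of the $G_w$ to these subspaces to be Gaussian. Then $g$ is Gaussian, and $\operatorname{Var}\operatorname{Re}\langle z,g\rangle\ge\sum_w\|X_w\|_2^2$.

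Let $W^\circ$ be $W$ with $L$ sites removed at each end, and put $|\zeta\rangle=\sum_{I\subset W^\circ}z_IX_I|0\rangle_{W^\circ}$. The operator
$$Y=V\big((|\zeta\rangle\langle0|+|0\rangle\langle\zeta|)_{W^\circ}\otimes\mathbb 1\big)V^\dagger$$
is supported on $W$. As an operator on $W$, it satisfies $\|Y\|_2^2=2^{2L+1}|\zeta|^2$ and $\operatorname{tr}(YX_w)=|\zeta|^2$. By Cauchy–Schwarz, $\|X_w\|_2^2\ge2^{-2L-1}|\zeta|^2$.

Every $I\in\mathcal I$ lies in some $W^\circ$. The covariance of $g$ is thus at least $2^{-2L-1}$ times the identity, in real dimension at most $Cn$. ∎

**Lemma D.4 (A box holds few minima).** *There is an event $\mathcal E$ of probability at least $1-e^{-2n}$ such that, for every box,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{local minima of }F\text{ with a state in the box}\}\big]\le(\log l)^{Cn}.$$

*Proof. Step 1: weights.* Let $\lambda_w$ be the supremum of $|\operatorname{Re}\langle z|G_w|\emptyset\rangle|+|Q_{G_w}(z)|$ over all $V$ and all $|z|\le1$. Both quantities have the form $|\operatorname{tr}G_wX|$ with $\|X\|_1\le C$. The matrix $X$ is a $\operatorname{poly}(l)$-Lipschitz function of $Cl$ bounded real parameters, namely $z^W$ and the gates inside $w$. By (T2), $\mathbb E\lambda_w\le C\mu$. By Lemma B.3(a), the event $\mathcal E=\{\sum_w\lambda_w\le C\mu A\}$ has the required probability.

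On $\mathcal E$, the positive integers $m_c=\lceil1+\mu^{-1}\sum_w2^{-\operatorname{dist}(c,w)}\lambda_w\rceil$ satisfy
$$m_c\le2m_{c\pm1},\qquad\sum_cm_c\le CA,\qquad\lambda_w\le\mu m_w.$$
At most $2^{CA}$ sequences satisfy the first two conditions. It suffices to fix one of them and prove the bound on the event $\mathcal E_m$ that the third condition holds for all $w$.

Assign each $I\in\mathcal I$ to one of its sites $i(I)$. Vectors indexed by $\mathcal I$, like vectors indexed by the coordinates of $\Phi$, then split into cell components of real dimension between $l/C$ and $Cl$. In either space, set
$$\|v\|_m^2=\sum_cm_c|v_c|^2,\qquad\mathbb B(\kappa)=\{v:|v_c|\le\kappa\mu m_c\text{ for all }c\}.$$
A ball of radius $R$ in $\mathbb R^D$ has volume at most $(CR/\sqrt D)^D$. Also, $\prod_cm_c\le C^A$ by the arithmetic–geometric mean inequality. For constant $\kappa$, it follows that
$$\operatorname{vol}\mathbb B(\kappa)\le(\log l)^{Cn}.\tag{6}$$
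On $\mathcal E_m$, we have $g\in\mathbb B(C_0)$ for every $V$, with $C_0$ a constant.

*Step 2: a short-range substitute.* Fix $V$ preparing a state $x$ in the box. A real vector $\beta$ defines a Hamiltonian $H_\beta$ by $\langle H_\beta\rangle=\beta\cdot\Phi$. Its term at site $i$ is supported on $\{i\}^{+r}$ and has norm at most $C|\beta_i|$.

Define two real-linear maps. Let $\mathsf D\beta=(\langle I|H_\beta|\emptyset\rangle)_{I\in\mathcal I}$. Let $\mathsf Rg$ be the coefficient vector of $\sum_I(g_I\ell_I^\dagger+\overline{g_I}\ell_I)$, with the summand for $I$ expanded in Pauli strings at $i(I)$. This is possible because $I^{+L}\subset\{i(I)\}^{+r}$. Then $\mathsf{DR}$ is the identity. Both maps have bounded entries and couple only coordinates at bounded distance, so they send $\mathbb B(\kappa)$ into $\mathbb B(C\kappa)$.

Consider the map
$$(g,\xi)\longmapsto(g',\beta)=\big(g-\mathsf D\xi,\ \xi+\mathsf R(g-\mathsf D\xi)\big).\tag{7}$$
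It is a composition of two shears, so it preserves volume. It satisfies $\mathsf D\beta=g$. Choose $C_1$ so that both outputs lie in $\mathbb B(C_1)$ whenever $g\in\mathbb B(C_0)$ and $\xi$ lies in the unit cube.

Now assume $\mathcal E_m$, and take any $\beta\in\mathbb B(C_1)$ with $\mathsf D\beta=g$. Then $\sum_wG_w$ and $H_\beta$ have the same linear term in Lemma D.2. Bound their quadratic terms summand by summand, using $|Q_{G_w}(z)|\le\mu m_w|z^W|^2$, Lemma D.2 and Lemma B.1(c). With $\Delta=\Phi(y)-\Phi(x)$, this gives
$$\Big|\sum_w\big(\langle G_w\rangle_y-\langle G_w\rangle_x\big)-\beta\cdot\Delta\Big|\le C_2\mu\|\Delta\|_m^2\tag{8}$$
whenever $\|\Delta\|_m$ is small enough to absorb the cubic remainder. The threshold is uniform in $V$ and $\beta$.

With $u$ the center of the box, define the deterministic family
$$q_t=s+t\cdot(\Phi-u)+2C_2\mu\|\Phi-u\|_m^2.$$
Put $t(x,\beta)_c=\beta_c-4C_2\mu m_c(\Phi_c(x)-u_c)$. This vector lies in $\mathbb B(C_3)$ for a constant $C_3$. For this choice of $t$, the function $q_t$ equals $s+\beta\cdot\Delta+2C_2\mu\|\Delta\|_m^2$ up to a constant. By (8), there is a number $\kappa_0$ such that, for small $\|\Delta\|_m$,
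$$C_2\mu\|\Delta\|_m^2\le q_t-\widetilde F-\kappa_0\le3C_2\mu\|\Delta\|_m^2.\tag{9}$$

*Step 3: transferring minima.* Measure distances between states by $\|\Phi(\cdot)-\Phi(\cdot)\|_m$. For $\epsilon>0$, take a maximal $\epsilon$-separated subset of the box, and fix a circuit for each of its points $x$. Define deterministic sets
$$\mathcal T_x=\{t\in\mathbb B(C_3):q_t\text{ has a local minimum with a state within }2\epsilon\text{ of }x\},$$
$$\Gamma_x=\{g\in\mathbb B(C_0):t(x,\beta)\in\mathcal T_x\text{ for all }\beta\in\mathbb B(C_1)\text{ with }\mathsf D\beta=g\}.$$

Assume $\mathcal E_m$. Let $\mathcal K$ be a local minimum of $F$, and let $\theta_0\in\mathcal K$ have its state in the box. Let $x$ be a net point within $\epsilon$ of that state. We claim that the gradient $g(x)$ lies in $\Gamma_x$ once $\epsilon$ is small.

Choose an open set $O\supset\mathcal K$ with $F>F(\theta_0)$ on $\overline O\setminus\mathcal K$. No point of $\partial O$ prepares the same state as $\theta_0$. By compactness and the injectivity of $\Phi$, for small $\epsilon$ the set
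$$\Omega=\{\theta\in\overline O:\|\Delta\|_m\le2\epsilon\}$$
misses $\partial O$. By (9), $q_t-\kappa_0$ is at least $\widetilde F(\theta_0)+4C_2\mu\epsilon^2$ at points of $\Omega$ with $\|\Delta\|_m=2\epsilon$. At $\theta_0$ it is at most $\widetilde F(\theta_0)+3C_2\mu\epsilon^2$. All minimizers of $q_t$ over $\Omega$ are therefore interior, which proves the claim.

*Step 4: integrating over the tilt.* For almost every $t$, the vector $\Phi$ is constant on each local minimum of $q_t$. To see this, note that each local minimum is the set of minimizers over $\overline O$, for some finite union $O$ of sets from a fixed countable base. The function $t\mapsto\min_{\overline O}q_t$ is concave, hence differentiable almost everywhere. Where it is differentiable, its gradient equals $\Phi-u$ at every minimizer.

By Lemma D.1 and (T5), almost every $t$ thus belongs to at most $C^n$ of the sets $\mathcal T_x$. Hence
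$$\sum_x\operatorname{vol}\mathcal T_x\le C^n\operatorname{vol}\mathbb B(C_3).$$
The map (7) sends the product of $\Gamma_x$ and the unit cube into the product of $\mathbb B(C_1)$ and a translate of $\mathcal T_x$. So $\operatorname{vol}\Gamma_x\le\operatorname{vol}\mathbb B(C_1)\operatorname{vol}\mathcal T_x$. Lemma D.3 and (6) now give
$$\sum_x\Pr[g(x)\in\Gamma_x]\le(\log l)^{Cn},\tag{10}$$
uniformly in $\epsilon$.

Choose one state in the box from each local minimum that has one. There are finitely many chosen states, so distinct ones use distinct net points once $\epsilon$ is small. By Step 3 and Fatou's lemma, (10) bounds the expected number of distinct chosen states on $\mathcal E_m$.

Finally, a state $y$ belongs to at most $C^n$ local minima. Each such minimum contains a whole component of the set of parameters preparing $y$. These components are local minima of $|\Phi-\Phi(y)|^2$, to which Lemma D.1 applies. ∎

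## E Proof of the Main Theorem

*Proof of Theorem A.1.* The bounds on $\Sigma$ follow from Lemma B.2(c), and the bound on $\min F$ follows from (4). Since $\mathcal N_\eta\ge\mathcal N_{1/4}$, Lemma C.3 gives the lower bound on the count.

For the upper bound, assume (4). A state of loss at most $E$ satisfies $A^{-1}\sum_cf_c\ge1-E-\delta$, as we see by bounding each product by the factor of its corner cell. It therefore lies in the deterministic set
$$M_E=\{y\in M:f_c<\delta\text{ for at most }(E+2\delta)A\text{ cells}\}.$$
The set $\Phi_c(M)$ is covered by $e^S$ unit balls. By Lemma B.2(b), the set $\Phi_c(\{f_c\ge\delta\})$ is covered by $C^l$ unit balls. Summing over the possible sets of exceptional cells, we cover $M_E$ by at most
$$2^AC^n\exp\big(\min(E+2\delta,1)\,\Sigma\big)\tag{11}$$
boxes.

If $\eta>0$, then (3) and (T5) show that each box contains at most $C^n$ pairwise $\eta$-distinguishable states. If $\eta=0$ and $d=1$, sum Lemma D.4 over the boxes and apply Markov's inequality. Outside a further event of probability $e^{-2n}$, the count is at most $e^{2n}(\log l)^{Cn}$ times (11).

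In both cases the extra factors are $e^{o(\Sigma)}$, because $\Sigma\ge n\log(b^d)$. Apply these bounds for $E\in\{\delta,2\delta,\dots,\lceil1/\delta\rceil\delta,\infty\}$, and use monotonicity in $E$. The total failure probability is at most $Ce^{-2n}\le e^{-n}$, and the error in the exponent is at most $C_d\delta\Sigma$. Replacing $\delta$ by $\delta/C_d$ completes the proof. ∎

**Scope of results.** We can now state Corollary 2.3 formally.

**Corollary E.1 (Good minima are exponentially rare).** *In the setting of Theorem A.1, fix $E\in[0,1)$ and $\delta>0$. For sufficiently large $b$ and $k$, with probability at least $1-e^{-n}$,*
$$\frac{\mathcal N_\eta(\lambda_{\min}(H)+E)}{\mathcal N_\eta(\infty)}\le\frac{\mathcal N_\eta(\min F+E)}{\mathcal N_\eta(\infty)}\le l^{-(1-E-\delta)n}.$$

*Proof.* The first inequality holds because $\lambda_{\min}(H)\le\min F$. For the second, we may assume $\delta<1-E$. Theorem A.1 with $\delta/4$ bounds the ratio by $\exp(-(1-E-3\delta/4)\Sigma)$. Now use $\Sigma\ge n(\log l-d\log2)$. ∎

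We also verify the variance bound quoted in the main text. Assume (4), write $H=\sum_Ph_PP$ in the Pauli basis, and draw the ansatz gates from the Haar measure. Pauli invariance of the last layer gives
$$\operatorname{Var}F=\sum_{P\ne\mathbb 1}h_P^2\,\mathbb E\langle P\rangle^2.$$
Since the Clifford group is a $2$-design, we may compute each $\mathbb E\langle P\rangle^2$ with random Clifford gates. For $P$ supported in a window, at least one Clifford assignment of the $Cl$ gates in its light cone prepares an eigenstate of $P$. Thus $\mathbb E\langle P\rangle^2\ge C^{-l}$.

By (4), the losses of $V_*|0^n\rangle$ and $V_*|1^n\rangle$ differ by at least $1/2$. Hence $\sum_{P\ne\mathbb 1}|h_P|\ge1/4$, and this sum has at most $A4^l$ nonzero terms. The Cauchy–Schwarz inequality gives $\operatorname{Var}F\ge C^{-l}/n$.

**Assumptions.** Only the scramblers $U_w$ are independent. Neighboring terms share qubits and trainable gates, and we place no purity condition on the states being counted. The teacher is arbitrary. The depth $L$ is fixed before $b$ is chosen, and we have not optimized $b_0$.

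The restriction to $d=1$ for $\eta=0$ enters in two places. Lemma D.1 contracts $f_c$ in linearly many operations, and Lemma D.3 uses that a window has a boundary of bounded size. We do not know whether the upper bound at $\eta=0$ holds in higher dimensions.
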